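# Phase Transitions of Linearized Inference for the Case Probability in High-dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LiVE estimator of Guo, Rakshit, Herman and Chen corrects the bias of the logistic Lasso by weighting each residual with its inverse variance. Its theory requires all case probabilities to stay away from 0 and 1. We determine what the estimator does when they do not, for Gaussian designs with unknown covariance, arbitrary loadings and no sample splitting. Let the log odds have variance $\sigma^2\sim c\log n$. The estimator is asymptotically normal for $c\le 2/3$. For $c>2/3$ it has a stable limit of index $\sqrt{1+2/c}$, with a skewness that depends on the case probability being estimated. One formula gives the coverage of the published interval at all these signal strengths: it is nominal for $c<2/3$ and tends to one for $c>2/3$. For $c>2$ the labelling test loses all power, although the estimator remains consistent. The coverage formula holds up to sparsity $n^{\min(1/2+c/4,\,1)}$, beyond the usual $\sqrt n$ limit, and the exponent $1/2+c/4$ is sharp. Resampling the labels, with no refitting, restores exact asymptotic coverage in every phase.

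## 1. Introduction

A phenotyping model for electronic health records is most useful when it gives most patients a case probability close to 0 or 1. The inference theory for such models usually assumes the opposite. Guo et al. (2021) proposed the LiVE estimator of a patient's case probability and proved its asymptotic normality for every loading. Their Condition (A2) bounds all $n$ case probabilities away from 0 and 1. Under a Gaussian design, this forces the variance of the log odds to tend to zero.

Their simulations also go outside this condition (Sections 4.5 and 4.6 there). As the signal grows, the intervals widen and cover too often. Large weights explain the width. They do not explain the excess coverage, because the variance estimate already accounts for them. We show that the variance estimate remains correct, and that beyond a critical signal strength the variance no longer describes the size of the error.

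### 1.1 Problem Formulation

We observe i.i.d. pairs $(X_i,y_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le n$, with

$$X_i\sim N(0,\Sigma),\qquad \mathbb P(y_i=1\mid X_i)=h(X_i^\top\beta),\qquad h(t)=\frac{e^t}{1+e^t}.$$

Both $\Sigma$ and the $k$-sparse vector $\beta$ are unknown. For a deterministic loading $x_*\ne0$, the case probability is $h(\theta)$, where $\theta=x_*^\top\beta$. The signal strength is $\sigma^2=\beta^\top\Sigma\beta$.

How large can $\sigma$ be before LiVE stops being normal? What is its distribution beyond that point, and does its interval remain valid?

### 1.2 Our Results and Contribution

Let $\sigma^2/\log n\to c$ and $\|x_*\|_2=1$. For sufficiently sparse $\beta$ there are three phases. Sizes in the table refer to the log odds and omit factors $n^{o(1)}$.

| Signal | Limit law | Estimation error | Length of LiVE interval | Coverage |
|---|---|---|---|---|
| $c<2/3$ | normal | $n^{c/4-1/2}$ | $n^{c/4-1/2}$ | $1-\alpha$ |
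| $2/3<c<2$ | stable | $n^{\sqrt{c^2+2c}-c-1}$ | $n^{c/4-1/2}$ | $1$ |
| $c>2$ | stable | $n^{\sqrt{c^2+2c}-c-1}\to0$ | $n^{\sqrt{c/2}-1}\to\infty$ | $1$ |

The contribution has three parts.

1. We find the limit law of the unmodified estimator and the coverage of its interval, including the critical window around $c=2/3$ (Theorems 1 and 2).
2. We give an interval with exact asymptotic coverage in all phases. It is polynomially shorter than the LiVE interval when $c>2/3$ (Theorem 3).
3. We find the sharp sparsity exponents for these statements (Theorem 4). In particular, the LiVE interval has exact coverage for $k$ up to nearly $n^{2/3}$ when $c$ is just below $2/3$.

### 1.3 Comparison with Existing Literature

The closest results are those of Guo et al. (2021), Ma, Cai and Li (2021) and Cai, Guo and Ma (2023). They prove normal limits for weighted bias corrections with bounded signal strength and $k\ll\sqrt n$. The variance enhancement constraint and its dual form are due to Cai, Cai and Guo (2021). Xie and Huang (2026) study general loadings in the linear model, where there are no weights. Kuchelmeister and van de Geer (2023) and Chen and Mazumdar (2026) allow strong signals in logistic regression, but study estimation error. We know of no earlier limit theory for LiVE with diverging signal strength.

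Passing $k\asymp\sqrt n$ does not conflict with the lower bounds of Cai and Guo (2017) and Cai, Guo and Ma (2023), since the intervals here are longer than $k\log p/n$.

The passage from normal to stable limits, with a reduced variance at criticality, is known for sums of independent random exponentials (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005). Our Lemma 3 is a calculation of that kind. Heavy tails also arise in inverse probability weighting (Khan and Tamer, 2010; Ma and Wang, 2020). The additional difficulty here is that both the weights and a $p$-dimensional projection direction are fitted on the same sample, while the limit is determined by a polynomially small fraction of that sample.

We handle this by leave-one-out arguments, in the tradition of El Karoui et al. (2013) and Javanmard and Montanari (2018), and by a second-moment device from the stability literature (Bousquet and Elisseeff, 2002). Counting active coordinates through sparse eigenvalues follows Zhang and Huang (2008). The curvature bound uses the small-ball idea of Mendelson (2015).

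### 1.4 Notation

The letter $C$ denotes a constant, and $\ell$ denotes a factor of the form $C(\log n)^C$. Both may change between occurrences. An event is *overwhelming* if its probability is $1-O(n^{-100})$. We write $N$ for a standard normal variable, $\Phi$ for its distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\phi_\sigma$ for the $N(0,\sigma^2)$ density. The design matrix is $X$, and $\widehat\Sigma=X^\top X/n$. Finally,

$$w(t)=\frac1{h'(t)}=2+2\cosh t,\qquad \chi(z)=\min(z^2,|z|),\qquad \psi(z)=e^{\mathrm iz}-1-\mathrm iz .$$

## 2. Methodology

### 2.1 The LiVE Estimator

We recall the procedure of Guo et al. (2021). The initial estimator is

$$\widehat\beta\in\arg\min_b\ L(b)+\lambda_0\|b\|_1,\qquad L(b)=\frac1n\sum_{i=1}^n\left[\log(1+e^{X_i^\top b})-y_iX_i^\top b\right].$$

The projection direction $\widehat u$ minimizes $u^\top\widehat\Sigma u$ subject to

$$\|\widehat\Sigma u-x_*\|_\infty\le\lambda_n\|x_*\|_2,\qquad \left|x_*^\top\widehat\Sigma u-\|x_*\|_2^2\right|\le\lambda_n\|x_*\|_2^2,\qquad \|Xu\|_\infty\le\tau_n\|x_*\|_2. \tag{1}$$

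With $a_i=X_i^\top\widehat u$ and $\widehat t_i=X_i^\top\widehat\beta$, the estimator and its variance estimate are

$$\widehat\theta=x_*^\top\widehat\beta+\frac1n\sum_{i=1}^n a_iw(\widehat t_i)\,[y_i-h(\widehat t_i)],\qquad \widehat V=\frac1{n^2}\sum_{i=1}^na_i^2w(\widehat t_i).$$

The interval $\mathrm{CI}_\alpha$ has endpoints $h(\widehat\theta\pm z_{\alpha/2}\widehat V^{1/2})$. The patient is labelled a case if $\widehat\theta\ge z_\alpha\widehat V^{1/2}$.

### 2.2 Challenges Underlying Inference with Strong Signals

Put $t_i=X_i^\top\beta$ and $s_i=2y_i-1$. The leading term of $n(\widehat\theta-\theta)$ is

$$S=\sum_{i=1}^na_i\xi_i,\qquad \xi_i=w(t_i)[y_i-h(t_i)]=s_i(1+e^{-s_it_i}).$$

Given $X$, the $\xi_i$ are independent, and

$$\mathbb E[\xi_i\mid X]=0,\qquad \mathbb E[|\xi_i|\mid X]=2,\qquad \mathbb E[\xi_i^2\mid X]=w(t_i). \tag{2}$$

A heuristic count locates the two transitions. The mean of $w(t_i)$ comes from patients with $|t_i|\approx\sigma^2$. There are about $ne^{-\sigma^2/2}$ of them, so they appear in the sample, and in $\widehat V$, until $\sigma^2=2\log n$. Such a patient contributes a large term to $S$ only when the label is the unlikely one, which has probability about $e^{-\sigma^2}$. These labels already disappear at $\sigma^2=\frac23\log n$.

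The correct scale for $S$ is the unique $b_n>0$ with

$$b_n^2=2n\,\mathbb E\min\{b_n,\ 1+e^{\sigma N}\}. \tag{3}$$

It satisfies $\sqrt{2n}\le b_n\le2n$. Since $-s_1t_1$ has density $2\phi_\sigma(m)/(1+e^m)$, equation (3) is equivalent to

$$n\,\mathbb E\chi(\xi_1/b_n)=1. \tag{4}$$

### 2.3 Label Resampling: One Interval for All Phases

Keep $X$, $\widehat\beta$ and $\widehat u$ fixed. Draw independent $y_i^*\sim\mathrm{Bernoulli}(h(\widehat t_i))$ and form

$$S^*=\sum_{i=1}^na_iw(\widehat t_i)[y_i^*-h(\widehat t_i)].$$

Let $\widehat q$ be the $(1-\alpha)$-quantile of $|S^*|/n$ given the data, and define

$$\mathrm{CI}^*_\alpha=\left[h(\widehat\theta-\widehat q),\ h(\widehat\theta+\widehat q)\right].$$

This is a parametric bootstrap of the correction term. Each draw costs $O(n)$ operations, and the phase need not be known. Resampling observations is known to fail for stable limits (Athreya, 1987). Resampling labels works here because polynomially many patients could have produced a large term, although only a few did.

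## 3. Theoretical Justification

### 3.1 Model Conditions and Initial Estimators

Fix $A,C_0\ge1$ and $\gamma\in(0,1)$. The following conditions are assumed throughout, and all parameters may depend on $n$.

- **(C1)** The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $n^{1/A}\le p\le n^A$.
- **(C2)** $0<\sigma^2\le A\log n$ and $\|\beta\|_0\le k\le n^{1-\gamma}$.
- **(C3)** $\lambda_0=K_0\sqrt{\log p/n}$, $\lambda_n=K_1\sqrt{\log p/n}$ and $\tau_n=K_2\sqrt{\log n}$, where the constants $K_j$ are sufficiently large in terms of $A$ and $C_0$.

No structure is imposed on $x_*$ or $\Sigma^{-1}$. A superscript $(I)$ means that the observations in $I$ are deleted, with the factor $1/n$ kept.

**Proposition 1.** *With overwhelming probability, for all $|I|\le2$, the estimator $\widehat\beta^{(I)}$ is unique and*

$$\|\widehat\beta^{(I)}\|_0\le\ell k,\qquad\|\widehat\beta^{(I)}-\beta\|_2\le\ell\sqrt{k/n}.$$

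*Moreover, for all $|I|\le1$ and $i\notin I$,*

$$\|X(\widehat\beta^{(I)}-\widehat\beta^{(I\cup i)})\|_\infty\le\ell k/n,\qquad \|X(\widehat\beta-\beta)\|_\infty\le\ell\sqrt{k/n}.$$

**Proposition 2.** *Let $\|x_*\|_2=1$. There are vectors $u^{(I)}$, $|I|\le2$, each a function of $\{X_i:i\notin I\}$ and of norm at most $C$, for which the following hold with overwhelming probability. Write $u=u^{(\emptyset)}$ and $a_i'=X_i^\top u^{(i)}$.*

*(a) $X\widehat u=Xu$, whether or not the third constraint in (1) is imposed. Also $\|u\|_2\ge1/C$ and $1/C\le\widehat u^\top\widehat\Sigma\widehat u\le C$.*

*(b) For every $i$, $|a_i'|\le C\sqrt{\log n}$ and $|a_i-a_i'|\le C|a_i'|/\log n$.*

*(c) For $|I|\le1$ and $i\notin I$,*

$$\|u^{(I)}-u^{(I\cup i)}\|_2\le\frac{C|X_i^\top u^{(I\cup i)}|}{\sqrt{n\log n}}\le\frac C{\sqrt n}.$$

Part (a) shows that the third constraint is redundant under (C3). Guo et al. omit it in their implementation and check it numerically.

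### 3.2 Limiting Distribution and Statistical Inference

For $c\ge0$, let $\eta=\min\{2,\sqrt{1+2/c}\}$ and

$$\rho_1=\begin{cases}\frac12+\frac c4,&c\le\frac23,\\[2pt] \sqrt{c^2+2c}-c,&c\ge\frac23,\end{cases}\qquad\quad \rho_2=\begin{cases}\frac12+\frac c4,&c\le2,\\[2pt] \sqrt{c/2},&c\ge2.\end{cases}$$

**Theorem 1.** *Suppose that $\sigma\to\infty$, $\sigma^2/\log n\to c$ and $k\le n^{-\gamma}b_n$. Let $\widehat\kappa=(\theta^2+\widehat u^\top\widehat\Sigma\widehat u)^{1/2}$, and suppose that $\theta/\widehat\kappa$ converges in probability to a constant $\vartheta$. Then $b_n=n^{\rho_1+o(1)}$, and*

$$\frac{n(\widehat\theta-\theta)}{b_n\widehat\kappa}\ \xrightarrow{d}\ Y,$$

*where $Y$ is the $\eta$-stable variable with $\mathbb Ee^{\mathrm ivY}=e^{\Psi(v)}$,*

$$\Psi(v)=\frac{\Gamma(3-\eta)}{\eta}\,\mathbb E\left[(-\mathrm ivJ)^\eta\right],\qquad J\sim N\big(-(\eta-1)\vartheta,\ 1-\vartheta^2\big).$$

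*The power is the principal one. In particular, $Y\sim N(0,1)$ when $c\le2/3$.*

By Lemma 2 below, the condition on $\theta/\widehat\kappa$ only selects a subsequence. For $c>2/3$, the limit is symmetric exactly when $\vartheta=0$, for instance at case probability $1/2$. Otherwise its heavier tail points from $\theta$ towards zero.

**Theorem 2.** *Suppose that $k\le n^{1/2-\gamma}e^{\sigma^2/4}$, and define*

$$\pi_n=\Phi\left(\frac{2\log n-3\sigma^2}{4\sigma}\right).$$

*Then $\mathbb P(\widehat\theta-\theta\le z\widehat V^{1/2})=\Phi(z/\sqrt{\pi_n})+o(1)$ for each $z\ne0$, and*

$$\mathbb P\big(h(\theta)\in\mathrm{CI}_\alpha\big)=2\Phi\left(\frac{z_{\alpha/2}}{\sqrt{\pi_n}}\right)-1+o(1).$$

*If $\sigma^2/\log n\to c$, then $\widehat V^{1/2}=\|x_*\|_2\,n^{\rho_2-1+o_P(1)}$. If $c>2$, the probability of labelling the patient a case tends to zero for every sequence of loadings.*

Thus the interval never undercovers asymptotically in this range of sparsity. At $\sigma^2=\frac23\log n$, the studentized estimator converges to $N(0,1/2)$, and a nominal 95% interval has limiting coverage 99.4%.

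**Theorem 3.** *Suppose that $k\le n^{-\gamma}b_n$. Then $\mathbb P(h(\theta)\in\mathrm{CI}^*_\alpha)\to1-\alpha$. If $\sigma^2/\log n\to c$, then $\widehat q=\|x_*\|_2\,n^{\rho_1-1+o_P(1)}$.*

The sparsity exponents in these theorems cannot be raised.

**Theorem 4.** *Let $\Sigma=I_p$, $p\ge k$ and $\beta=\beta_1e_1+n^{-1/2}(e_2+\dots+e_k)$, with $\beta_1\to\infty$. Let $x_*$ be a positive multiple of $e_1$. If $k\ge n^\gamma b_n$, then*

$$\frac{n(\widehat\theta-\theta)}{k\|x_*\|_2}\ \xrightarrow{P}\ -\frac1{\sqrt{2\pi}},$$

*and the coverage of $\mathrm{CI}^*_\alpha$ tends to zero. If also $k\ge n^{1/2+\gamma}e^{\sigma^2/4}$, then so does the coverage of $\mathrm{CI}_\alpha$.*

**Remark 1.** These theorems describe LiVE and do not assert that it is efficient. By Proposition 1, the uncorrected Lasso is polynomially more accurate when $k\le n^{2\rho_1-1-\gamma}$. The results concern centred Gaussian designs without an intercept. Since the transitions occur on a logarithmic scale, we claim only qualitative agreement with simulations at a few hundred observations.

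### 3.3 Analysis Related to Heavy-tailed Weights

The first tool removes the dependence of the weights on the labels. The contraction argument of Guo et al. gives a relative error of order at least $k\log p/\sqrt n$, which is too large for our purpose.

**Proposition 3.** *Let $\|x_*\|_2=1$ and $V=\sum_ia_i^2w(t_i)$. Then*

$$n(\widehat\theta-\theta)=S+O_P(\ell k)+o_P(b_n),\qquad S=O_P(\ell b_n),\qquad n^2\widehat V/V\xrightarrow{P}1.$$

The second tool shows that the fitted direction acts like an independent one, even on polynomially small groups of patients. For a deterministic vector $v$, write $Pf(v)=\mathbb Ef(t_1,X_1^\top v)$.

**Lemma 1.** *Let $f=f_n$ satisfy*

$$|f(t,a)|\le\omega(t)(1+a^2),\qquad|f(t,a)-f(t,\tilde a)|\le\omega(t)(1+|a|+|\tilde a|)\,|a-\tilde a|,$$

*where $n\mathbb E\omega(t_1)\le\ell$ and $\sup\omega\le n^{-\varepsilon_0}$ for a fixed $\varepsilon_0>0$. Then, in the notation of Proposition 2,*

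$$\sum_{i=1}^nf(t_i,a_i')=nPf(u)+o_P(1).$$

## 4. Proof

Propositions 1 and 2 are proved in Appendix A. The procedure is homogeneous in $x_*$, so we take $\|x_*\|_2=1$. In particular, $|\theta|\le C\sigma$.

### 4.1 Proof of Proposition 3

Let $\delta=\beta-\widehat\beta$, $d_i=X_i^\top\delta$ and $r_i=e^{-s_it_i}$. Checking both values of $s_i$ gives

$$r_i-1=-\tanh(t_i/2)\,\xi_i,\qquad s_ir_i=-\tanh(t_i/2)+[1-2h'(t_i)]\,\xi_i. \tag{5}$$

In particular, $\mathbb E[r_i\mid X]=1$. Since $w(\widehat t_i)[y_i-h(\widehat t_i)]=s_i+s_ir_ie^{s_id_i}$, we have the exact decomposition

$$n(\widehat\theta-\theta)=S+n(\widehat\Sigma\widehat u-x_*)^\top\delta-\sum_ia_i\tanh(t_i/2)\,\xi_id_i+\sum_ia_is_ir_i\left(e^{s_id_i}-1-s_id_i\right). \tag{6}$$

By Propositions 1 and 2, with overwhelming probability,

$$\max_i|a_i|\le\ell,\qquad\max_i|d_i|\le\ell\sqrt{k/n}=o(1),\qquad\|\delta\|_1\le\ell k/\sqrt n.$$

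The second term of (6) is then at most $n\lambda_n\|\delta\|_1\le\ell k$ in absolute value. The fourth is at most $(\ell k/n)\sum_ir_i=O_P(\ell k)$. Since $\log w$ is 1-Lipschitz, we also get $n^2\widehat V/V\to1$.

For the third term, let $\zeta_i$ be $\xi_i\mathbf 1\{|\xi_i|\le b_n\}$ minus its conditional mean given $X$. By (2) and (4),

$$|\zeta_i|\le4n,\qquad\mathbb E[|\zeta_i|\mid X]\le4,\qquad\sum_i\mathbb E\zeta_i^2\le b_n^2,\qquad\sum_i\mathbb E|\xi_i-\zeta_i|\le2b_n .$$

Consequently, for any functions $g_i$ of $X$ with $\mathbb P(\max_i|g_i|\le\ell)\to1$,

$$\sum_ig_i\xi_i=O_P(\ell b_n). \tag{7}$$

This gives the bound on $S$.

Now let $g_i$ be $a_i\tanh(t_i/2)$, clipped at $\pm\ell$. Let $d_i'$ and $d_{ij}$ be $X_i^\top(\beta-\widehat\beta^{(i)})$ and $X_i^\top(\beta-\widehat\beta^{(\{i,j\})})$, clipped at $\pm\ell\sqrt{k/n}$. With overwhelming probability the clipping has no effect, and $|d_i-d_i'|+|d_i'-d_{ij}|\le\ell k/n$. Hence

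$$\sum_ig_i\xi_id_i=\sum_ig_i\zeta_id_i'+O_P\big(\ell b_n\sqrt{k/n}\big)+O_P(\ell k).$$

Given $X$, the variable $d_i'$ does not involve $y_i$, and $d_{ij}$ involves neither $y_i$ nor $y_j$. For $i\ne j$ it follows that

$$\left|\mathbb E[g_ig_j\zeta_i\zeta_jd_i'd_j']\right|=\left|\mathbb E[g_ig_j\zeta_i\zeta_j(d_i'-d_{ij})(d_j'-d_{ji})]\right|\le\ell k^2/n^2 .$$

The diagonal terms sum to at most $\ell b_n^2k/n$. Thus $\sum_ig_i\zeta_id_i'=O_P(\ell b_n\sqrt{k/n}+\ell k)$. Since $k\le n^{1-\gamma}$, the proposition follows. ∎

### 4.2 Proof of Lemma 1

We may take $f$ real. Let $v\ne\tilde v$ have norm at most $C$. Split expectations according to whether one of the Gaussian variables $X_1^\top v$, $X_1^\top\tilde v$ and $X_1^\top(v-\tilde v)/\|v-\tilde v\|_2$ exceeds $\log n$ in absolute value. This gives

$$|Pf(v)-Pf(\tilde v)|\le\frac\ell n\|v-\tilde v\|_2,\qquad P(f^2)(v)\le\ell n^{-1-\varepsilon_0}. \tag{8}$$

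Put $D_i=f(t_i,X_i^\top u^{(i)})-Pf(u^{(i)})$, and define $D_{ij}$ likewise with $u^{(\{i,j\})}$. Both have mean zero when integrated over $X_i$ alone, and $D_{ij}$ does not involve $X_j$. Therefore

$$\mathbb E[D_iD_j]=\mathbb E[(D_i-D_{ij})(D_j-D_{ji})],\qquad i\ne j.$$

The vector $u^{(i)}-u^{(\{i,j\})}$ is independent of $X_i$. Proposition 2(c), Gaussian tail bounds and (8) show that, with overwhelming probability,

$$|D_i-D_{ij}|\le\ell n^{-1/2}\left[\omega(t_i)+n^{-1}\right].$$

All these variables have bounded fourth moments, so the exceptional event contributes $O(n^{-50})$. As $t_i$ and $t_j$ are independent, $|\mathbb E[D_iD_j]|\le\ell n^{-3}$. Together with (8), this gives

$$\mathbb E\Big(\sum_iD_i\Big)^2\le\ell n^{-\varepsilon_0}+\ell n^{-1}\to0.$$

Finally, (8) and Proposition 2(c) give $\sum_i|Pf(u^{(i)})-Pf(u)|\le\ell n^{-1/2}$ with overwhelming probability. ∎

### 4.3 Proof of Theorem 1

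**Lemma 2.** *There are deterministic $\nu_n\in[1/C,C]$ such that*

$$u^\top\Sigma u=\nu_n^2+o_P(1),\qquad\widehat u^\top\widehat\Sigma\widehat u=\nu_n^2+o_P(1),\qquad\beta^\top\Sigma u=\theta+o_P(1).$$

*Proof.* The Efron–Stein inequality and Proposition 2(c) give

$$\mathbb E\|u-\mathbb Eu\|_2^2\le\sum_i\mathbb E\|u-u^{(i)}\|_2^2\le C/\log n.$$

This proves the first claim, with $\nu_n^2=(\mathbb Eu)^\top\Sigma(\mathbb Eu)$. The second follows from Lemma 1 with $f=a^2/n$ and Proposition 2(b).

Lemma 1 with $f=n^{-1}ta\,\mathbf 1\{|t|\le\log^2n\}$ gives $n^{-1}\sum_it_ia_i'=\beta^\top\Sigma u+o_P(1)$. Replacing $a_i'$ by $a_i$ changes this average by $O_P(\sigma/\log n)=o_P(1)$. By (1),

$$\Big|\frac1n\sum_it_ia_i-\theta\Big|=|\beta^\top(\widehat\Sigma\widehat u-x_*)|\le\lambda_n\|\beta\|_1\le C\lambda_n\sigma\sqrt k\to0. \qquad∎$$

Write $\kappa_n=(\theta^2+\nu_n^2)^{1/2}\in[1/C,\ell]$ and $B_n=b_n\kappa_n$. By Lemma 2, $\widehat\kappa/\kappa_n\to1$ in probability.

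**Lemma 3.** *If $\sigma^2/\log n\to c$, then $b_n=n^{\rho_1+o(1)}$. Suppose in addition that $\sigma\to\infty$ and $\theta/\kappa_n\to\vartheta$. Let $u_n$ be deterministic, with $u_n^\top\Sigma u_n=\nu_n^2+o(1)$ and $\beta^\top\Sigma u_n=\theta+o(1)$. Then $Z=X_1^\top u_n\,\xi_1/B_n$ satisfies*

$$n\mathbb E\chi(Z)=O(1),\qquad n\mathbb E\psi(vZ)\to\Psi(v)\quad\text{for every }v\in\mathbb R.$$

*Proof.* **The scale.** The function $H(b)=2nb^{-2}\,\mathbb E\min\{b,1+e^{\sigma N}\}$ is strictly decreasing, and $H(b_n)=1$. For fixed $\rho>0$, Gaussian tail asymptotics give

$$\frac{\log H(n^\rho)}{\log n}\to1-2\rho+\max_{z\ge0}\left\{\min(\rho,\sqrt c\,z)-\frac{z^2}2\right\}=\begin{cases}1-2\rho+c/2,&\rho\ge c,\\ 1-\rho-\rho^2/(2c),&\rho\le c.\end{cases}$$

The limit is strictly decreasing in $\rho$ and vanishes at $\rho_1$. This proves the first claim.

**A change of measure.** Let $M=-s_1t_1$, $R=(1+e^M)/b_n$ and $J_n=s_1X_1^\top u_n/\kappa_n$, so that $Z=J_nR$. With $\mu=\beta^\top\Sigma u_n$,

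$$J_n\mid M\ \sim\ N\left(-\frac{\mu}{\kappa_n}\frac M{\sigma^2},\ \frac{u_n^\top\Sigma u_n-\mu^2/\sigma^2}{\kappa_n^2}\right). \tag{9}$$

Here $\mu/\kappa_n\to\vartheta$, and the variance tends to $1-\vartheta^2$. By (4), $d\mathbb Q=n\chi(R)\,d\mathbb P$ is a probability measure. It preserves (9), and

$$n\mathbb E\psi(vZ)=\mathbb E_{\mathbb Q}\frac{\psi(vJ_nR)}{\chi(R)},\qquad n\mathbb E\chi(Z)\le\mathbb E_{\mathbb Q}(1+J_n^2). \tag{10}$$

Under $\mathbb Q$, the density of $M$ is proportional to $\phi_\sigma(m)\min(1+e^m,b_n)$. The normalizing constant tends to infinity. Put $T=\log b_n$. Since

$$0\le\min(1+e^m,b_n)-e^{\min(m,T)}\le1,$$

this density is $1-o(1)$ times the density proportional to $\phi_\sigma(m)e^{\min(m,T)}$, plus a remainder bounded by $o(1)\phi_\sigma(m)$.

The main part is $\sigma^{-2}$-strongly log-concave with mode $\min(\sigma^2,T)$. By integration by parts, its fourth moment about the mode is at most $3\sigma^4$. The first claim gives $\min(1,T/\sigma^2)\to\eta-1$. Hence $M/\sigma^2\to\eta-1$ in $L^4(\mathbb Q)$. By (9), $J_n$ is bounded in $L^4(\mathbb Q)$, converges in law to $J$, and is asymptotically independent of $R$.

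**The limit of $R$.** We have $R=e^{M-T}+o(1)$. Under the main part, $M-T$ has density proportional to

$$q(z)=\exp\left\{\min(z,0)-\frac T{\sigma^2}z-\frac{z^2}{2\sigma^2}\right\}.$$

If $c>2/3$, then $T/\sigma^2\to\eta-1\in(0,1)$. By dominated convergence, $\log R$ has the limiting density

$$(2-\eta)(\eta-1)\,e^{\min(z,0)-(\eta-1)z}=(2-\eta)(\eta-1)\,\chi(e^z)\,e^{-\eta z}.$$

If $c\le2/3$, then $T/\sigma^2\ge1-o(1)$. Fix $K>0$. For each $z<-K$ we have $\liminf q(z)/q(-K)\ge1$. For large $n$ and all $z\ge-K$ we have $q(z)/q(-K)\le2\min(1,e^{-z/2})$. By Fatou's lemma the mass of $[-K,\infty)$ tends to zero, so $R\to0$ in $\mathbb Q$-probability.

**Conclusion.** The integrand $\psi(vjr)/\chi(r)$ in (10) is bounded by $C(1+j^2)$. It extends continuously to $r=0$ with value $-v^2j^2/2$. For $c\le2/3$ the limit is therefore $-v^2\mathbb EJ^2/2=-v^2/2$. For $c>2/3$ it is

$$(2-\eta)(\eta-1)\,\mathbb E\int_0^\infty\psi(vJr)\,r^{-1-\eta}\,dr=(2-\eta)(\eta-1)\,\Gamma(-\eta)\,\mathbb E(-\mathrm ivJ)^\eta=\Psi(v).\qquad∎$$

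We now prove Theorem 1. Fix $v$ and define

$$F(t,a)=\mathbb E[\psi(va\xi_1/B_n)\mid t_1=t],\qquad G(t,a)=\mathbb E[\chi(a\xi_1/B_n)\mid t_1=t].$$

Both satisfy the hypotheses of Lemma 1 with $\omega(t)=C\,\mathbb E[\chi(\xi_1/b_n)\mid t_1=t]$. Indeed, $n\mathbb E\omega(t_1)=C$ by (4), and $\sup\omega\le2C/b_n$ by (2). Lemmas 1–3 give

$$\sum_iF(t_i,a_i')\xrightarrow{P}\Psi(v),\qquad\sum_iG(t_i,a_i')=O_P(1).$$

Given $t_1=t$, the variable $\xi_1$ takes the values $\pm(1+e^{\mp t})$ with probabilities $h(\pm t)$. These four functions of $t$ have logarithmic derivatives bounded by 1. Also $|\psi(z)|+|z\psi'(z)|\le C\chi(z)$. Hence, for $\varepsilon\le1/2$,

$$|\tilde t-t|\le\varepsilon,\quad|\tilde a-a|\le\varepsilon|a|\quad\Longrightarrow\quad|F(\tilde t,\tilde a)-F(t,a)|\le C\varepsilon\,G(t,a).$$

By Propositions 1 and 2, we may apply this with $\varepsilon=C/\log n$, both to $F_i=F(t_i,a_i)$ and to $F_i=F(\widehat t_i,a_i)$. In either case,

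$$\sum_iF_i\xrightarrow{P}\Psi(v),\qquad\sum_i|F_i|=O_P(1),\qquad\max_i|F_i|=O_P(\ell/b_n).$$

It follows that $\prod_i(1+F_i)\to e^{\Psi(v)}$ in probability. These products are conditional characteristic functions, so

$$\mathbb E[e^{\mathrm ivS/B_n}\mid X]\xrightarrow{P}e^{\Psi(v)},\qquad\mathbb E[e^{\mathrm ivS^*/B_n}\mid X,y]\xrightarrow{P}e^{\Psi(v)}. \tag{11}$$

So far we have used only $k\le n^{1-\gamma}$. When $k\le n^{-\gamma}b_n$, Proposition 3 gives $n(\widehat\theta-\theta)=S+o_P(B_n)$, and the theorem follows. ∎

### 4.4 Proof of Theorem 2

Write $W_n=n\mathbb Ew(t_1)=2n(1+e^{\sigma^2/2})$.

**Lemma 4.** *If $\sigma^2/\log n\to c$, then $V=n^{2\rho_2+o_P(1)}$. If also $\sigma\to\infty$ and $c\le2/3$, then*

$$V/(W_n\kappa_n^2)\xrightarrow{P}1,\qquad b_n^2/W_n=\pi_n+o(1).$$

*Proof.* Note that $2\rho_2=\max_{0\le z\le\sqrt2}(1+\sqrt c\,z-z^2/2)$. With probability tending to one, $\max_i|t_i|\le\sigma\sqrt{2\log n}$ and $\max_ia_i^2\le\ell$. Markov's inequality for the truncated sum of the $w(t_i)$ gives the upper bound on $V$.

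For $c=0$, the lower bound follows from $V\ge4\sum_ia_i^2\ge n/C$. For $c>0$, fix $z\in(0,\sqrt2)$. Let $\mathcal T=\{t:|t|>\sigma z\sqrt{\log n}\}$ and $n_z=n\mathbb P(t_1\in\mathcal T)=n^{1-z^2/2+o(1)}$. Apply Lemma 1 to $f=a^2\mathbf 1_{\mathcal T}(t)/n_z$. For every $v$ we have $\mathbb E[(X_1^\top v)^2\mid t_1]\ge v^\top\Sigma v$ when $|t_1|\ge\sigma$. Thus, with probability tending to one,

$$V\ge C^{-1}n_z\,e^{\sigma z\sqrt{\log n}}=n^{1+\sqrt c\,z-z^2/2+o(1)}.$$

Optimizing over $z$ proves the first claim.

For the second, apply Lemma 1 to $f=a^2w(t)\mathbf 1\{|t|\le0.9\log n\}/(W_n\kappa_n^2)$. Tilting by $e^{\pm t}$ turns the law of $t_1$ into $N(\pm\sigma^2,\sigma^2)$, and eventually $\sigma^2\le0.7\log n$. The truncation therefore removes a polynomially small fraction of $\mathbb Ew(t_1)$. It is negligible in $V$ because $\max_ia_i^2\le\ell$, and in $Pf$ by the Cauchy–Schwarz inequality. The claim follows from Proposition 2(b), Lemma 2 and the identity

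$$\mathbb E[(X_1^\top v)^2w(t_1)]=2v^\top\Sigma v+2e^{\sigma^2/2}\left[v^\top\Sigma v+(\beta^\top\Sigma v)^2\right].$$

For the last claim, fix $\varepsilon>0$ and set $b=\varepsilon W_n^{1/2}$. The same tilting gives

$$\varepsilon^2H(b)=\mathbb E\min\{1,\,be^{-\sigma^2-\sigma N}\}+o(1)=\Phi\left(\frac{\log b-\sigma^2}\sigma\right)+o(1)=\pi_n+o(1).$$

Take a subsequence on which $\pi_n\to\pi_\infty$. Since $H$ is decreasing, eventually $b_n>b$ if $\varepsilon^2<\pi_\infty$, and $b_n<b$ if $\varepsilon^2>\pi_\infty$. Hence $b_n^2/W_n\to\pi_\infty$. ∎

Let $T_n=(\widehat\theta-\theta)/\widehat V^{1/2}$. It suffices to treat subsequences on which $\sigma^2/\log n$, $\pi_n$ and $\theta/\kappa_n$ converge, and $\sigma$ is either bounded or divergent.

*Case 1: $\sigma$ is bounded.* Then $\pi_n\to1$ and $b_n\asymp\sqrt n$. We have $V\ge n/C$, and

$$\sum_i|a_i|^3\,\mathbb E[|\xi_i|^3\mid X]\le\ell\sum_iw(t_i)^2=O_P(\ell n).$$

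Lyapunov's theorem, applied given $X$, and Proposition 3 yield $T_n\xrightarrow{d}N(0,1)$.

*Case 2: $\sigma\to\infty$ and $c\le2/3$.* By Lemma 3, eventually $k\le n^{-\gamma/2}b_n$, so Theorem 1 applies with $\gamma/2$. Lemma 4 gives $B_n^2/V=\pi_n+o_P(1)$. Hence $T_n\xrightarrow{d}N(0,\lim\pi_n)$.

*Case 3: $c>2/3$.* Then $\pi_n\to0$. Moreover $\rho_1<\rho_2$. For $c\le2$ this follows from

$$\left(\tfrac12+\tfrac{5c}4\right)^2-(c^2+2c)=\left(\tfrac{3c}4-\tfrac12\right)^2>0,$$

and for $c>2$ it follows from $\rho_1<1<\rho_2$. The sparsity assumptions give $k\le n^{\rho_2-\gamma+o(1)}$. By Proposition 3 and Lemma 4,

$$T_n=O_P\big(\ell(b_n+k)/\sqrt V\big)=o_P(1).$$

This proves the distributional statement and the coverage formula. The order of $\widehat V$ follows from Lemma 4 and Proposition 3. When $c>2$, $\widehat V^{1/2}$ grows polynomially while $\widehat\theta=O_P(\ell)$, which proves the statement about labelling. ∎

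### 4.5 Proof of Theorem 3

Pass to subsequences as above. If $\sigma$ is bounded, the Lyapunov argument of Case 1 also applies to $S^*$, since $\max_i|\widehat t_i-t_i|\to0$. Thus $n\widehat q/\sqrt V\to z_{\alpha/2}$ in probability, and both claims follow from Case 1 and Lemma 4.

If $\sigma\to\infty$, then by (11) the conditional law of $S^*/B_n$ converges in probability to that of $Y$. A nondegenerate stable law of index in $(1,2]$ has a positive continuous density on $\mathbb R$. Hence $n\widehat q/B_n$ converges in probability to the $(1-\alpha)$-quantile of $|Y|$. Theorem 1 gives the coverage, and Lemma 3 gives the order of $\widehat q$. ∎

### 4.6 Proof of Theorem 4

Take $x_*=e_1$. Let $\varepsilon^2=(k-1)/n$ and $N_i=(k-1)^{-1/2}\sum_{j=2}^kX_{ij}$, so that $t_i=\beta_1X_{i1}+\varepsilon N_i$. We first identify $\widehat u$ and $\widehat\beta$ on an event of probability tending to one.

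Put $\widehat c=(1-\lambda_n)/\widehat\Sigma_{11}=1+o_P(1)$. Since $\max_{j\ge2}\widehat c\,|\widehat\Sigma_{1j}|\le\lambda_n$, the vector $\widehat c\,e_1$ satisfies the optimality conditions (15) in Appendix A. Hence $a_i=\widehat cX_{i1}$.

At the point $\beta_1e_1$, the mean of $\nabla_1L$ is $O(\varepsilon^2)$, by a Taylor expansion in $\varepsilon N_i$. For $j\ge2$, Gaussian integration by parts shows that the mean of $\nabla_jL$ is $-\beta_j\mathbb Eh'(t_1)=O(n^{-1/2})$. All coordinates of the gradient are within $\lambda_0/4$ of their means. Let $\tilde b\,e_1$ be the Lasso restricted to the first coordinate. The curvature bound (13) in Appendix A gives

$$|\tilde b-\beta_1|\le\ell(\varepsilon^2+\lambda_0)\le\ell\varepsilon^2.$$

Fix $b\in\mathbb R$ and $j\ge2$. Given the first column of $X$, the difference $\nabla_jL(be_1)-\nabla_jL(\beta_1e_1)$ is centred Gaussian with variance at most $1/n$. With high probability, all these differences are $C$-Lipschitz in $b$. A grid of mesh $1/n$ then bounds them by $\lambda_0/4$, uniformly over $j\ge2$ and $|b-\beta_1|\le1$. Therefore $\tilde b\,e_1$ satisfies the optimality conditions of the full Lasso, and

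$$d_i=\delta_1X_{i1}+\varepsilon N_i,\qquad|\delta_1|\le\ell\varepsilon^2 .$$

We now evaluate (6). By (7), applied after factoring out $\delta_1$, the first and third terms are $O_P(\ell b_n)=o_P(k)$. The second is

$$-n\lambda_n\delta_1+\widehat c\,\varepsilon\sum_iX_{i1}N_i=O_P(\ell\sqrt n)=o_P(k).$$

By (5) and (7), the fourth is

$$\frac{\widehat c\,\varepsilon^2}2\sum_iX_{i1}N_i^2s_ir_i+O_P(\ell n\varepsilon^3)=-\frac{\widehat c\,\varepsilon^2}2\sum_iX_{i1}N_i^2\tanh(t_i/2)+o_P(k).$$

Since $\beta_1\to\infty$, Chebyshev's inequality and dominated convergence give

$$\frac1n\sum_iX_{i1}N_i^2\tanh(t_i/2)\xrightarrow{P}\mathbb E|N|=\sqrt{2/\pi}.$$

This proves the stated limit. Finally, (11) applied along subsequences gives $n\widehat q=O_P(\ell b_n)$, and Markov's inequality gives $n\widehat V^{1/2}=O_P(\ell\sqrt n\,e^{\sigma^2/4})$. Under the respective assumptions these are $o_P(k)$, so the coverages tend to zero. ∎

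## References

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* 15.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *J. R. Stat. Soc. B* 83.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118.

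Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *J. Mach. Learn. Res.* 22. arXiv:2012.07133.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

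Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *J. Amer. Statist. Assoc.* 116.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36.

## Appendix A. Additional Proofs

Let $\|x_*\|_2=1$, and call the elements of $\mathcal D=\{e_1,\dots,e_p,x_*\}$ *atoms*. The singular values of an $r\times m$ standard Gaussian matrix, $m\le r$, lie within $\sqrt m+z$ of $\sqrt r$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $m_0=\lfloor n/(C_1\log p)\rfloor$ with $C_1$ large. A union bound shows that, with overwhelming probability,

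$$\|v\|_2^2/C\le v^\top\widehat\Sigma^{(I)}v\le C\|v\|_2^2 \tag{12}$$

for all $|I|\le2$ and all $v$ in the span of at most $m_0$ atoms. We also have $\max_{i}\max_{z\in\mathcal D}|X_i^\top z|\le C\sqrt{\log n}$ with overwhelming probability. We work on these events.

### A.1 Proof of Proposition 1

**Curvature.** Let $m=\lfloor n^{1-\gamma/2}\rfloor$ and $\bar\sigma=\max(\sigma,1)$. The event $1/(2\bar\sigma)\le|t_1|/\sigma\le1/\bar\sigma$ has probability at least $1/(C\bar\sigma)$ and implies $|t_1|\le1$. Let $v$ be a unit vector. On this event, $X_1^\top v$ is Gaussian given $t_1$, with second moment at least $v^\top\Sigma v/(4\bar\sigma^2)$. The Paley–Zygmund inequality gives

$$\mathbb P\big(|t_1|\le1,\ |X_1^\top v|\ge1/(C\bar\sigma)\big)\ge1/(C\bar\sigma).$$

As $v$ ranges over $m$-sparse vectors, these events select at most $(np)^{Cm}$ subsets of $n$ points. By the Vapnik–Chervonenkis inequality, with overwhelming probability their empirical frequencies are uniformly within $\ell\sqrt{m/n}$ of their probabilities. Each therefore contains at least $n/(C\bar\sigma)$ observations.

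Suppose that $b-\beta$ is $m$-sparse and $\|b-\beta\|_2\le1/\log n$. By (12), at most $Cn/\log^2n=o(n/\bar\sigma)$ observations have $|X_i^\top(b-\beta)|>1$. For the other observations counted above, $h'(X_i^\top b)\ge h'(2)$. Thus, for all such $b$, all $m$-sparse $v$ and all $|I|\le2$,

$$v^\top\nabla^2L^{(I)}(b)\,v\ge\varrho\|v\|_2^2,\qquad\varrho=1/(C\bar\sigma^3)\ge1/\ell. \tag{13}$$

**Error and sparsity.** Fix $I$ and drop it from the notation. Hoeffding's inequality, applied given $X$, shows that $\|\nabla L(\beta)\|_\infty\le\lambda_0/2$ with overwhelming probability. Let $b$ minimize the Lasso objective among vectors with $|\operatorname{supp}b\cup\operatorname{supp}\beta|\le m$.

For any $\tilde b$ in this class with $\|\tilde b-\beta\|_2\le1/\log n$, the objective exceeds its value at $\beta$ by at least

$$\frac\varrho2\|\tilde b-\beta\|_2^2-\frac32\lambda_0\sqrt k\,\|\tilde b-\beta\|_2 .$$

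Convexity along the segment from $\beta$ to $b$ gives $\|b-\beta\|_2\le4\lambda_0\sqrt k/\varrho$.

Let $\mathcal J=\{j:|\nabla_jL(b)|\ge\lambda_0\}$. For any subset $\mathcal J'\subset\mathcal J$ of size at most $m$, (12) gives

$$|\mathcal J'|\lambda_0^2/4\le\|(\nabla L(b)-\nabla L(\beta))_{\mathcal J'}\|_2^2\le C\|b-\beta\|_2^2\le C\lambda_0^2k/\varrho^2.$$

Since $k/\varrho^2=o(m)$, it follows that $|\mathcal J|\le\ell k$. The support of $b$ lies in $\mathcal J$, so changing any single coordinate of $b$ keeps it in the class. Hence $b$ satisfies all the optimality conditions and is a global minimizer.

All minimizers have the same fitted values, hence the same gradient, and so are supported in $\mathcal J$. By (12), the minimizer is unique.

**Stability.** Let $\Delta=\widehat\beta^{(I)}-\widehat\beta^{(I\cup i)}$, which has at most $\ell k$ nonzero entries. Monotonicity of the subdifferential of $\|\cdot\|_1$ and (13) give

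$$\varrho\|\Delta\|_2^2\le|X_i^\top\Delta|/n\le\ell\sqrt k\,\|\Delta\|_2/n.$$

Thus $\|\Delta\|_1\le\ell k/n$ and $\|X\Delta\|_\infty\le\ell k/n$.

Finally, $X_i$ is independent of $\widehat\beta^{(i)}$, so $|X_i^\top(\widehat\beta^{(i)}-\beta)|\le\ell\sqrt{k/n}$ for all $i$, with overwhelming probability. Combining the last two bounds gives $\|X(\widehat\beta-\beta)\|_\infty\le\ell\sqrt{k/n}$. ∎

### A.2 Proof of Proposition 2

In this proof the constants $C$ do not depend on $K_1$, once $K_1$ is large. Define

$$\|v\|_{\mathcal D}=\min\Big\{\sum_{z\in\mathcal D}|c_z|:\ v=\sum_{z\in\mathcal D}c_zz\Big\},$$

and consider the dual problem

$$\min_v\ \tfrac12v^\top\widehat\Sigma^{(I)}v-x_*^\top v+\lambda_n\|v\|_{\mathcal D}. \tag{14}$$

Let $u^{(I)}$ be its minimizer if that is unique and has norm at most $C$, and let $u^{(I)}=0$ otherwise.

**Existence and duality.** Drop $I$ from the notation, and let $u_0=\Sigma^{-1}x_*$. By Bernstein's inequality, with overwhelming probability,

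$$\max_{z\in\mathcal D}|z^\top(\widehat\Sigma u_0-x_*)|\le\lambda_n/2,\qquad u_0^\top\widehat\Sigma u_0\le C.$$

Completing the square around $u_0$ shows that the objective in (14) is at least $-C+\lambda_n\|v\|_{\mathcal D}/2$. A minimizer $u$ therefore exists. With $g=x_*-\widehat\Sigma u$, the optimality conditions are

$$\max_{z\in\mathcal D}|z^\top g|\le\lambda_n,\qquad g^\top u=\lambda_n\|u\|_{\mathcal D}. \tag{15}$$

Thus $u$ satisfies the first two constraints in (1). It also lies in the span of the *active* atoms, those with $|z^\top g|=\lambda_n$.

If $v$ satisfies the same two constraints, then $u^\top\widehat\Sigma v\ge u^\top x_*-\lambda_n\|u\|_{\mathcal D}=u^\top\widehat\Sigma u$. Hence

$$v^\top\widehat\Sigma v\ge u^\top\widehat\Sigma u+(v-u)^\top\widehat\Sigma(v-u). \tag{16}$$

Taking $v=u_0$ gives $u^\top\widehat\Sigma u\le C$. From $x_*^\top\widehat\Sigma u\ge1-\lambda_n$, the Cauchy–Schwarz inequality and (12), we get $u^\top\widehat\Sigma u\ge1/C$.

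**Nearly active atoms.** Call an atom *nearly active* if $|z^\top g|\ge\lambda_n/2$. For any set $\mathcal J$ of at most $m_0$ nearly active coordinates, (12) gives

$$\sqrt{|\mathcal J|}\,\lambda_n/2\le\|g_{\mathcal J}\|_2\le1+C(u^\top\widehat\Sigma u)^{1/2}\le C.$$

For large $K_1$, there are therefore at most $1+C/\lambda_n^2\le m_0/2$ nearly active atoms. Applying (12) on their span gives $1/C\le\|u\|_2\le C$. It also gives uniqueness, because all minimizers share the same $g$ by (16).

**Deleting an observation.** Let $\Delta=u^{(I)}-u^{(I\cup i)}$ and $\Sigma'=\widehat\Sigma^{(I\cup i)}$. Put $a=X_i^\top u^{(I)}$ and $a'=X_i^\top u^{(I\cup i)}$, and let $g,g'$ be the corresponding vectors in (15). By independence, $|a'|\le C\sqrt{\log n}$ with overwhelming probability.

We have $g'-g=\Sigma'\Delta+aX_i/n$. Monotonicity of the subdifferential gives $(g-g')^\top\Delta\ge0$, that is,

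$$0\le n\Delta^\top\Sigma'\Delta\le a(a'-a)\le a'^2/4. \tag{17}$$

In particular $|a|\le|a'|$. For every atom $z$,

$$|z^\top(g-g')|\le C(\Delta^\top\Sigma'\Delta)^{1/2}+|a|\,|X_i^\top z|/n\le C\sqrt{\log n/n}\le\lambda_n/2.$$

Every atom that is active for $u^{(I)}$ is thus nearly active for $u^{(I\cup i)}$. So $\Delta$ lies in the span $E$ of the atoms that are nearly active for $u^{(I\cup i)}$.

The subspace $E$ is independent of $X_i$ and has dimension at most $Cn/\log n$. Hence the projection of $X_i$ on $E$ has squared norm at most $Cn/\log n$, with overwhelming probability. By (12) and (17),

$$n\|\Delta\|_2^2/C\le|a|\,|X_i^\top\Delta|\le C|a'|\sqrt{n/\log n}\,\|\Delta\|_2 .$$

Therefore

$$\|\Delta\|_2\le\frac{C|a'|}{\sqrt{n\log n}},\qquad|a-a'|=|X_i^\top\Delta|\le\frac{C|a'|}{\log n}.$$

This proves (c). It also gives $\|Xu\|_\infty\le\max_i|a_i'|\le\tau_n$ for large $K_2$, so $u$ satisfies all three constraints in (1). By (16), every solution $\widehat u$ satisfies $X\widehat u=Xu$, with or without the third constraint. Parts (a) and (b) follow. ∎
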